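# Splitting Methods and Conic Least Squares Problems with a Randomly Oriented Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many projections are needed to solve an equality-constrained least squares problem over a randomly oriented closed convex cone in $\mathbb R^N$. The data are fixed and may be singular or arbitrarily ill-conditioned. The statistical dimension of the cone is assumed to stay a fixed fraction away from $0$ and $N$. It must also lie between the number of equalities and that number plus the rank of the least squares operator on their null space.

The complexity is governed by one explicit number $\nu\in(0,1/4]$, computed from the singular values and the statistical dimension. With probability at least $1-N^Ce^{-\nu^2N/C}$, a restarted Peaceman–Rachford method reaches every relative accuracy $\varepsilon\le1/2$ in $O(\nu^{-1}\log(1/\varepsilon))$ projections. No nondegeneracy or strict complementarity is assumed. For half-dimensional subspaces, small $\nu$ and $\varepsilon$, and $N\to\infty$, no algorithm finds the primal-dual solution with a smaller order of projections.

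For self-dual cones and power-law spectra, the bound is independent of the dimension. For geometrically decaying spectra with condition number $\kappa$, it is proportional to $\log\kappa$, provided $\log\kappa=o(\sqrt{N/\log N})$.

**Keywords:** Conic least squares problem, Semidefinite least squares problem, Peaceman–Rachford splitting, Error bound, Statistical dimension, Average-case complexity.

**Mathematics Subject Classification:** 90C25, 90C22, 90C60, 60D05.

## 1 Introduction

Xia [20] studied least squares problems over a closed convex cone that admits a cheap projection. The operator $A$ is factored once, the equality multipliers may be eliminated, and Nesterov's fast gradient schemes are applied to the dual. The efficiency estimate is $O(1/\sqrt\varepsilon)$ under the Primal Range-Space Condition, with a constant controlled by the smallest relevant singular value of $A$. Without that condition it is $O(1/\varepsilon)$.

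The cost of a general operator $A$ is the central difficulty of this problem class. A factorization removes the ill-conditioning of unconstrained least squares, but preconditioning changes the metric in which the cone must be projected. For an injective $A$ with condition number $\kappa$ and no equalities, Douglas–Rachford splitting needs $O(\kappa\log(1/\varepsilon))$ projections, and this estimate is tight for that method [10]. For singular $A$, linear convergence is known locally under regularity conditions such as strict complementarity, with constants that depend on the solution [9, 13].

This paper shows that the extreme singular values are irrelevant when the cone is in general position. The problem is

$$
\min_x\ \|Ax-b\|^2\quad\text{s.t.}\quad Ex=f,\quad x\in Q\mathcal K. \tag{1.1}
$$

Here $\mathcal K\subseteq\mathbb R^N$ is a closed convex cone, $E$ has full row rank $m\ge0$, and $Q$ is Haar distributed on the orthogonal group. The data $A,b,E,f$ are deterministic. Equivalently, the cone is fixed and the operators are $AQ$ and $EQ$. A shift of the apex can be absorbed in $b$ and $f$.

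Let $\delta$ be the statistical dimension of $\mathcal K$ [3], the mean squared norm of the projection of a standard normal vector onto $\mathcal K$. Every self-dual cone has $\delta=N/2$, including any product of orthants, second-order cones and semidefinite cones.

Put $\sigma_1=\dots=\sigma_m=\infty$. Let $\sigma_{m+1}\ge\dots\ge\sigma_N\ge0$ be the singular values of $A$ restricted to $\ker E$, and let $r$ of these be positive. If $m<\delta<m+r$, there is a unique $\rho>0$ such that

$$
\sum_{i=1}^N J_i=\delta,\qquad J_i=\frac{\sigma_i^2}{\sigma_i^2+\rho},
\tag{1.2}
$$

where $J_i=1$ for $i\le m$. Define

$$
\nu=\frac1N\sum_{i=1}^NJ_i(1-J_i). \tag{1.3}
$$

Suppose that $\delta/N$ is bounded away from $0$ and $1$ and that $\nu\gg\sqrt{\log N/N}$. Theorem 2.1 and Corollary 2.2 show that, with high probability, $O(\nu^{-1}\log(1/\varepsilon))$ projections solve (1.1), whatever the cone. Theorem 5.1 gives a lower bound of the same order for half-dimensional subspaces, asymptotically in $N$.

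The number $\nu$ is bounded below in terms of the singular values with index near $\delta$ (Proposition 6.1). It can therefore be of order one when $\kappa$ is huge or when the Primal Range-Space Condition fails.

The model has limits. The orientation is independent of the data, so a signal planted in the cone is not covered. The additional inequalities $Gx\le h$ of [20] are not treated.

Earlier average-case results are of a different kind. For Gaussian and related designs, projected gradient methods converge linearly down to the statistical error [1, 16], and local strong convexity at the solution is known for the Lasso [7]. For rotationally invariant designs, vector approximate message passing is a Peaceman–Rachford iteration with tuned penalties. Its state evolution describes a fixed number of iterations as $N\to\infty$ [17]. The upper bound below holds in finite dimension, for all accuracies simultaneously, and for nonseparable cones.

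Several ingredients come from earlier work.

- Equation (1.2) is the implicit-ridge equation of random sketching [12], with $\delta$ in place of the sketch size.
- Lemma 3.2 is a relative of the kinematic formulas in [2, 4].
- Conditioning on a critical point at the price of a determinant is the Kac–Rice method [5]. It was combined with a Gaussian comparison in [6] to prove local convexity.
- Restarting Halpern's iteration under an error bound is standard; see [15].
- The lower bound uses a conditioning argument in the spirit of [8].

Section 2 gives the reformulation, the method and the main theorem. Section 3 finds the distribution of the solution, and Section 4 proves the error bound. The lower bound is in Section 5 and examples are in Section 6. Appendix A states the standard tools.

## 2 The Reformulation

**Some notations.** The polar cone is $\mathcal K^\circ$, and $P_L$ is the orthogonal projector onto a subspace $L$. A *Gaussian* vector or matrix has independent $\mathcal N(0,1/N)$ entries. For a positive definite $H$, $\det(H|L)$ is the determinant of its compression to $L$.

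### 2.1 The Fixed Point Problem

Let the columns of $Z$ be an orthonormal basis of $\ker E$. The equalities can be eliminated from the proximal problem:

$$
X(u)\equiv\arg\min_{Ex=f}\{\|Ax-b\|^2+\rho\|x-u\|^2\}=(I-J)u+c,
$$

where

$$
J=I-\rho Z(Z^*A^*AZ+\rho I)^{-1}Z^*,\qquad c=X(0).
$$

The eigenvalues of $J$ are the numbers $J_i$ in (1.2). If $c=0$, then $x=0$ solves (1.1), so assume $c\ne0$.

Let $\Pi$ be the projection onto $Q\mathcal K$. The Peaceman–Rachford map

$$
Tw=(I-2J)(2\Pi w-w)+2c \tag{2.1}
$$

is nonexpansive. Write $x=\Pi w$ and $s=w-x$, so that $x\in Q\mathcal K$, $s\in Q\mathcal K^\circ$ and $\langle x,s\rangle=0$. Then

$$
w-Tw=2\,[\,Jx+(I-J)s-c\,]. \tag{2.2}
$$

Hence $Tw=w$ iff $x=X(x-s)$. This says that $Ex=f$ and $A^*(Ax-b)+\rho s\in\mathcal R(E^*)$. The fixed points are therefore exactly the sums $x+s$ of an optimal solution and a scaled multiplier of the cone constraint.

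### 2.2 The Method

**Theorem 2.1.** *For every $\gamma\in(0,1/2]$ there is a constant $C_0=C_0(\gamma)$ with the following property. Suppose that $N\ge2$,*

$$
\gamma N\le\delta\le(1-\gamma)N,\qquad m<\delta<m+r,\qquad c\neq0 .
$$

*Then, with probability at least $1-N^{C_0}e^{-\nu^2N/C_0}$, problem (1.1) has a unique solution $x^*$, the map $T$ has a unique fixed point $w^*$, and*

$$
\|w^*\|\le C_0\|x^*\|,\qquad \|w^*\|\le C_0\|c\|/\sqrt\nu, \tag{2.3}
$$

$$
\|w-w^*\|\le \frac{C_0}{\nu}\|w-Tw\|\quad\text{whenever }\|w-w^*\|\le\|w^*\|. \tag{2.4}
$$

> **Restarted Peaceman–Rachford Method for the Least Squares Problem**
>
> 1. Compute $\rho$, $\nu$, $J$ and $c$. Set $\bar w=0$ and $\ell=\lceil4C_0/\nu\rceil$.
> 2. In each round, set $w_0=\bar w$ and compute
> $$w_{j+1}=\tfrac1{j+2}w_0+\tfrac{j+1}{j+2}Tw_j,\qquad j=0,\dots,\ell-1.$$
> Then set $\bar w=w_\ell$.
> 3. Return $\Pi\bar w$.

Each iteration takes one projection and one multiplication by $J$.

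**Corollary 2.2.** *On the event of Theorem 2.1, for every $\varepsilon\in(0,1/2]$, the method obtains*

$$
\|\bar w-w^*\|\le\varepsilon\|w^*\|,\qquad \|\Pi\bar w-x^*\|\le\varepsilon\|x^*\|
$$

*with $O_\gamma(\nu^{-1}\log(1/\varepsilon))$ projections.*

*Proof.* Nonexpansiveness gives $\|w_j-w^*\|\le\|w_0-w^*\|$. Since the method starts at $0$, all iterates lie in the ball of (2.4). By (2.4) and (A.4),

$$
\|w_\ell-w^*\|\le\frac{2C_0}{\nu(\ell+1)}\|w_0-w^*\|\le\frac12\|w_0-w^*\|.
$$

Finally, $\|\Pi\bar w-x^*\|\le\|\bar w-w^*\|$, and (2.3) applies. ∎

The constant $C_0$ need not be known. One may instead restart whenever the residual $\|w-Tw\|$ has been halved. The same estimates show that this happens within $\ell$ iterations.

## 3 The Distribution of the Solution

In §§3–4, the letter $C$ denotes constants depending only on $\gamma$, and $a\lesssim b$ means $a\le Cb$. Put

$$
d=\operatorname{tr}J/N\in[\gamma,1-\gamma],\qquad \eta=\nu/C_1,
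$$

where $C_1=C_1(\gamma)$ is sufficiently large. Constants multiplying $\eta$ do not depend on $C_1$.

An event is *negligible* if its probability is at most $N^Ce^{-\nu^2N/C}$, where this $C$ may depend on $C_1$. We may assume that $\nu^2N$ exceeds any given constant, since otherwise Theorem 2.1 is vacuous. In particular, $1/\eta\lesssim\sqrt N$.

### 3.1 Reduction to Polyhedral Cones

**Lemma 3.1.** *It suffices to prove that, outside a negligible event, the map (2.1) has a fixed point satisfying (2.3)–(2.4), under these assumptions:*

- *$\mathcal K$ is polyhedral and $|\delta-dN|\le\eta N$;*
- *$0\prec J\prec I$;*
- *$c$ is random, has a density, and is independent of $Q$.*

*Proof.* Let $\mathcal K_n$ be generated by the first $n$ members of a dense sequence in $\mathcal K$. Its projection converges pointwise to that of $\mathcal K$, and its statistical dimension converges to $\delta$. Put $J^{(n)}=(1-1/n)J+(d/n)I$ and $c^{(n)}=c+g/n$, with $g$ Gaussian and independent of $Q$. The assumptions hold for large $n$, and the corresponding maps converge pointwise to $T$.

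Suppose (2.3)–(2.4) hold for infinitely many $n$. The fixed points are then bounded by (2.3). Any limit point is a fixed point of $T$, and it is nonzero because $c\ne0$. It satisfies (2.3), and it satisfies (2.4) in the open ball, hence in the closed ball. The probability bound passes to the limit by Fatou's lemma.

The fixed point set of $T$ is convex, and (2.4) isolates $w^*$. So $w^*$ is unique. Every optimal solution forms a fixed point with the same multiplier, so $x^*$ is unique too. ∎

These assumptions are in force until the end of §4. Put

$$
H=J(I-J)^{-1},\qquad q(y)=\tfrac12\langle y,Hy\rangle-\langle(I+H)c,y\rangle .
$$

By (2.2), the fixed point $x+s$ is given by the unique minimizer $x$ of $q$ on $Q\mathcal K$, with

$$
Jx+(I-J)s=c,\qquad\text{equivalently}\qquad H(x-c)=c-s. \tag{3.1}
$$

The assumptions, equation (3.1) and the number $\nu$ are preserved by the symmetry

$$
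(\mathcal K,J,H,d,x,s)\longleftrightarrow(\mathcal K^\circ,I-J,H^{-1},1-d,s,x). \tag{3.2}
$$

### 3.2 The Optimal Face

For a face $F$ of $\mathcal K$, put $L_F=\operatorname{span}F$ and $F^\diamond=\mathcal K^\circ\cap L_F^\perp$. The open sets $\operatorname{ri}F+\operatorname{ri}F^\diamond$ partition $\mathbb R^N$ up to a null set. On each of them, the projection onto $\mathcal K$ equals $P_{L_F}$.

Thus almost every vector determines a face $F$. When $0<\dim F<N$, it also determines a *frame* $(\hat x,\hat s)$, consisting of its normalized projections onto $\mathcal K$ and $\mathcal K^\circ$. Write $W=\{\hat x,\hat s\}^\perp$.

**Lemma 3.2.** *On faces of dimension $0<k<N$, the following hold.*

*(a) The face and frame of $Q^*(x+s)$ have the same distribution as those of a Gaussian vector.*

*(b) Given this face and frame, $(x,s,c)$ has the distribution it would have if $Q\mathcal K$ were a Haar subspace of dimension $k$.*

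*(c) Given the face, the frame and $(x,s)$, the restriction of $Q$ to $W$ is an isometry onto $\{x,s\}^\perp$. If an event has probability $\pi$ for a Haar isometry, its conditional probability is at most $N\sqrt\pi$.*

*Proof.* Let $p$ be the density of $c$, and write $x=Qx_0$, $s=Qs_0$. For fixed $Q$, the map

$$
x_0+s_0\mapsto JQx_0+(I-J)Qs_0
$$

is a piecewise linear bijection. On $\operatorname{ri}F+\operatorname{ri}F^\diamond$ its Jacobian is $\det(I-J)\det(H|QL_F)$, by block triangularity. On this set, the joint density of $(Q,x_0,s_0)$ with respect to Haar and Lebesgue measure is therefore

$$
\det(I-J)\;p\big(JQx_0+(I-J)Qs_0\big)\,\det(H|QL_F). \tag{3.3}
$$

Multiply (3.3) by a bounded function of $(Qx_0,Qs_0)$ and integrate over $Q$. By Haar invariance, the result depends only on $k$, $\|x_0\|$ and $\|s_0\|$.

Now integrate in polar coordinates in $L_F$ and $L_F^\perp$. The integral factors. The angular factor is the product of the uniform measures on the two spheres, restricted to $F\times F^\diamond$. This is the Gaussian distribution of the frame on the face $F$. The radial factor is the corresponding expectation for the cone $L_F$. Since $c$ is a function of $(x,s)$, this proves (a) and (b).

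Under the conditioning in (c), the density of the isometry is proportional to $\det(H|QL_F)$. Take the Schur complement with respect to the direction $x$. The density becomes proportional to $\det(H'|L')$, where $H'$ is a fixed positive definite form on $\{x,s\}^\perp$ and $L'=Q(L_F\cap W)$ has dimension $j=k-1$.

By the Cauchy–Binet formula, $\det(H'|L')$ is a nonnegative combination of squared minors $Y$ of an $(N-2)\times j$ matrix with Haar orthonormal columns. By the QR factorization, the product of $Y$ with an independent positive variable is the squared determinant of a $j\times j$ Gaussian matrix. Hence

$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\prod_{i=1}^j\frac{i+2}{i}\le N^2 .
$$

By Minkowski's inequality, the normalized density has $L^2$ norm at most $N$. The Cauchy–Schwarz inequality gives (c). ∎

For a Gaussian vector $g$ whose face has dimension $k$, the variable $N\|\Pi_{\mathcal K}g\|^2$ is conditionally $\chi_k^2$. Unconditionally, it concentrates at $\delta$ by (A.1). Therefore, outside a negligible event,

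$$
|k-dN|\le3\eta N. \tag{3.4}
$$

### 3.3 The Size of the Solution

**Lemma 3.3.** *Outside a negligible event,*

$$
\frac{\|c\|^2}{\nu}\lesssim\|x\|^2,\ \|s\|^2\lesssim\frac{\|c\|^2}{\nu},\qquad|\langle c,x-s\rangle|\le\tfrac1{16}\|c\|^2. \tag{3.5}
$$

*Proof.* By Lemma 3.2(a),(b), we may replace the cone by a Haar subspace $L$ whose dimension satisfies (3.4). Fix $c$ and scale it so that $\|c\|=1$. For $t\in[1/2,2]$, define

$$
\varphi(t)=\tfrac1N\operatorname{tr}H(H+t)^{-1},\qquad V(t)=\min_y\{q(y)+\tfrac t2\|y\|^2\}.
$$

We have

$$
\varphi(t)-d=\frac{1-t}N\sum_i\frac{J_i(1-J_i)}{J_i+t(1-J_i)} .
$$

It follows that

$$
\varphi(\tfrac12)\ge d+\tfrac\nu2,\qquad \varphi(2)\ge d-\nu,\qquad 1-\varphi(t)\ge\tfrac\gamma2. \tag{3.6}
$$

The minimizer in $V(t)$ is $c_t=(H+t)^{-1}(H+I)c$, and $V'(t)=\|c_t\|^2/2$. Since $1/2\le\|c_t\|\le2$, we get $V(1/2)\ge V(1)-1$ and $V(2)\ge V(1)+1/8$.

We claim that, outside a negligible event, for $t\in\{1/2,1,2\}$ and all $y\in L$,

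$$
q(y)\ge V(t)+\frac t2\,\frac{\varphi(t)-d}{1-\varphi(t)}\|y\|^2-C\eta(\|y\|^2+1). \tag{3.7}
$$

Write $L=\ker\Gamma$, with $\Gamma$ Gaussian of size $(N-k)\times N$. Apply (A.2) to $q(y)+\langle u,\Gamma y\rangle$ minus the right side of (3.7), with $\|y\|\le R$ and $\|u\|\le CR$.

In the comparison process choose $u=\beta h/\|h\|$, with $\beta\ge0$. Completing the square gives

$$
\begin{aligned}
q(y)+\beta\|h\|\|y\|-\beta\langle g,y\rangle\ \ge\ &V(t)-\tfrac t2\|y\|^2+\beta\|h\|\|y\|\\
&-\beta\langle g,c_t\rangle-\tfrac{\beta^2}2\langle g,(H+t)^{-1}g\rangle .
\end{aligned}
$$

Outside a negligible event independent of $R$, the quantities $\|h\|$, $\langle g,c_t\rangle$ and $\langle g,(H+t)^{-1}g\rangle$ are within $C\eta$ of $\sqrt{1-d}$, $0$ and $(1-\varphi(t))/t$, respectively. The choice

$$
\beta=\frac{t\|y\|\sqrt{1-d}}{1-\varphi(t)}
$$

then gives the right side of (3.7). Since $\langle u,\Gamma y\rangle=0$ on $L$, the claim follows on letting $R\to\infty$.

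Put $\theta=q(x)-V(1)$. By (3.1), $(H+I)(x-c)=x-s$. Together with $\langle x,s\rangle=0$, this gives

$$
\theta=\tfrac12\langle x-c,x-s\rangle-\tfrac12\|x\|^2=-\tfrac12\langle c,x-s\rangle .
$$

Set $\epsilon_x=C\eta(\|x\|^2+1)$. The three cases of (3.7) imply

$$
\theta\ge-1+\tfrac\nu8\|x\|^2-\epsilon_x,\qquad\theta\ge-\epsilon_x,\qquad\theta\ge\tfrac18-\tfrac\nu\gamma\|x\|^2-\epsilon_x .
$$

By (3.2), the same inequalities hold with $(x,\theta)$ replaced by $(s,-\theta)$.

Adding the first inequality to its counterpart gives $\|x\|^2+\|s\|^2\le48/\nu$. Thus $\epsilon_x,\epsilon_s\le1/32$ when $C_1$ is large. The second pair gives $|\theta|\le1/32$. The third pair gives $\|x\|^2,\|s\|^2\ge\gamma/(16\nu)$. ∎

## 4 The Error Bound

For a frame $(\hat x,\hat s)$ and a point $y\in\mathcal K$, define

$$
v=v(y)=P_Wy,\qquad\omega=\omega(y)=\|y\|\,|\langle\hat s,y\rangle| .
$$

The quantity $\omega$ measures the failure of complementarity between $y$ and $\hat s$.

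### 4.1 The Cone Near a Gaussian Frame

The next lemma says that, at every scale, the points nearly complementary to $\hat s$ occupy at most about $dN$ dimensions.

**Lemma 4.1.** *Let $(\hat x,\hat s)$ be the frame of a Gaussian vector $g$, and let $g_1,g_2$ be further independent Gaussian vectors. Outside a negligible event, all $y\in\mathcal K$ satisfy*

$$
\langle g_1,v\rangle^2+\langle g_2,v\rangle^2\le(d+C\eta)\|v\|^2+C\omega. \tag{4.1}
$$

*Proof.* In this proof, $\Pi$ is the projection onto $\mathcal K$, and $P(g)=P_{L_F}$ for the face $F$ of $g$. Let $g'$ be an independent Gaussian vector. The variables $\|P(g)g'\|^2$ and $\|\Pi g\|^2$ have the same distribution. Hence the set

$$
\mathcal G=\{(g,g'):\ \|\Pi g\|^2\le d+2\eta,\ \ \|P(g)g'\|^2\le d+2\eta,\ \ |\langle\Pi g,g'\rangle|\le\eta\}
$$

has negligible complement. The rotations

$$
g_\alpha=g\cos\alpha+g'\sin\alpha,\qquad g'_\alpha=-g\sin\alpha+g'\cos\alpha
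$$

preserve the distribution of $(g,g')$. By (A.3), outside a negligible event, for every $\alpha>0$ the rotated pair lies outside $\mathcal G$ on at most a fraction $\eta^3$ of $[0,\alpha]$.

By (A.1), we may also assume

$$
\|g\|,\|g'\|\le2,\qquad\|\Pi g\|^2\ge\gamma/2,\qquad\|\Pi g'\|^2\le d+2\eta,\qquad|\langle g',\hat s\rangle|\le\eta .
$$

Let $\phi(t)=\frac12\|\Pi(g+tg')\|^2$. Almost surely, for almost every $t=\tan\alpha>0$,

$$
\phi''(t)=\|P(g_\alpha)g'\|^2=\|\sin\alpha\,\Pi g_\alpha+\cos\alpha\,P(g_\alpha)g'_\alpha\|^2 .
$$

This is at most $d+3\eta$ when the rotated pair is in $\mathcal G$, and it is always at most $4$.

For $t\le1/\eta$, the exceptional part of $[0,t]$ has length at most $(1+\eta^{-2})\eta^3t\le2\eta t$. Integrating twice gives

$$
\phi(t)-\phi(0)-t\phi'(0)\le\tfrac12(d+C\eta)t^2. \tag{4.2}
$$

For $t\ge1/\eta$, use $\|\Pi(g+tg')\|\le\|\Pi g\|+t\|\Pi g'\|$. It bounds the left side of (4.2) by $\frac12t^2\|\Pi g'\|^2+8t$. So (4.2) holds for all $t>0$.

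Write $x_0=\Pi g$ and $s_0=g-x_0$. We have

$$
\phi(t)=\max_{y\in\mathcal K}\{\langle g+tg',y\rangle-\tfrac12\|y\|^2\}.
$$

Thus, for any $y\in\mathcal K$, the left side of (4.2) is at least

$$
t\langle g',y-x_0\rangle-\tfrac12\|y-x_0\|^2+\langle s_0,y\rangle .
$$

Optimizing over $t$ yields

$$
\langle g',y-x_0\rangle_+^2\le(d+C\eta)\big(\|y-x_0\|^2-2\langle s_0,y\rangle\big). \tag{4.3}
$$

Take $y\in\mathcal K$ with $\|y\|=\|x_0\|$, and put $\beta=-\langle\hat s,y\rangle\in[0,\|x_0\|]$. Adding a nonnegative multiple of $x_0$ to $y$ gives the point $x_0+v-\beta\hat s\in\mathcal K$. Apply (4.3) to this point. Since $\beta^2+2\|s_0\|\beta\lesssim\|x_0\|\beta=\omega$ and $|\langle g',\hat s\rangle|\le\eta$, we obtain

$$
\langle g',v\rangle_+^2\le(d+C\eta)\|v\|^2+C\omega .
$$

By homogeneity this holds for every $y\in\mathcal K$.

Finally, apply it to $g'=g_1\cos\alpha+g_2\sin\alpha$ for $O(1/\eta)$ equally spaced angles. When $\|g_1\|,\|g_2\|\le2$, passing from these angles to all angles costs at most $C\eta\|v\|^2$. Maximizing over $\alpha$ gives (4.1). ∎

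### 4.2 Growth Transverse to the Frame

**Lemma 4.2.** *Fix a frame, and let $\pi$ be the probability, over $g_1,g_2$, that (4.1) fails. Let $B$ be a positive definite matrix of order $N-3$ such that*

$$
\tfrac1N\operatorname{tr}B(B+\tfrac12I)^{-1}\ge d+\tfrac\nu4. \tag{4.4}
$$

*Let $U:W\to\mathbb R\times\mathbb R^{N-3}$ be a Haar isometry, and write $Uv=(\tau,z)$. Except with probability $2\pi$ plus a negligible amount, all $y\in\mathcal K$ satisfy*

$$
\nu\|v\|^2+\tau^2\lesssim\langle z,Bz\rangle+\omega. \tag{4.5}
$$

*Proof.* Take $B$ diagonal with decreasing entries. Write $\tau=\langle a,v\rangle$, where $a$ is a uniform unit vector in $W$, and put $v'=v-\tau a$.

Given $a$, generate the other rows of $U$ by applying Gram–Schmidt to the rows of a Gaussian map $\Gamma:W\cap a^\perp\to\mathbb R^{N-3}$. The first $j$ rows of $\Gamma$ and the first $j$ of these rows span the same space. Hence

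$$
\sum_{i\le j}(\Gamma v')_i^2\le\|\Gamma\|^2\sum_{i\le j}z_i^2\qquad\text{for every }j .
$$

Summation by parts gives

$$
\langle\Gamma v',B\Gamma v'\rangle\le\|\Gamma\|^2\langle z,Bz\rangle .
$$

Outside a negligible event, $\|\Gamma\|\le3$. It therefore su ffices to bound

$$
\tfrac12\langle\Gamma v',B\Gamma v'\rangle=\max_u\{\langle u,\Gamma v'\rangle-\tfrac12\langle u,B^{-1}u\rangle\}
$$

from below.

By homogeneity, take $\|y\|=1$. Apply (A.2), conditionally on $a$, with $\|u\|\le1$. Let $h$ and $g''\in W\cap a^\perp$ be the comparison vectors. Choose

$$
u=\|v'\|(B^{-1}+2I)^{-1}h,
$$

which is admissible when $\|h\|\le2$. The comparison process then equals

$$
\tfrac12\|v'\|^2\langle h,(B^{-1}+2I)^{-1}h\rangle+\|u\|^2-\|u\|\langle g'',v\rangle .
$$

By (4.4) and (A.1), outside a negligible event this is at least

$$
\tfrac14\Big[(d+\tfrac\nu4-\eta)(\|v\|^2-\tau^2)-\langle g'',v\rangle^2\Big]. \tag{4.6}
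$$

Realize $a=P_Wg_1/\|P_Wg_1\|$ and $g''=P_{W\cap a^\perp}g_2$. Outside a negligible event, $\|P_Wg_1\|$ is within $\eta$ of $1$, $|\langle g_2,a\rangle|\le\eta$, and $\|g_2\|\le2$. Then (4.1) gives

$$
\tau^2+\langle g'',v\rangle^2\le(d+C\eta)\|v\|^2+C\omega .
$$

Since $\nu\le1-d$ and $1-d\ge\gamma$, expression (4.6) is at least

$$
\tfrac14\Big[\tfrac\nu8\|v\|^2+\tfrac\gamma2\tau^2-C\omega\Big].
$$

Inequality (A.2) transfers this lower bound to $\frac12\langle\Gamma v',B\Gamma v'\rangle$. Averaging over $a$ completes the proof. ∎

### 4.3 Proof of Theorem 2.1

*Step 1: growth at the optimal frame.* Condition on the optimal face and frame and on $(x,s)$. This also fixes $c$. Choose a unit vector $\hat c\perp x,s$ such that

$$
c\in S\equiv\operatorname{span}(x,s,\hat c).
$$

Let $\bar H$ be obtained from $H$ by lowering every eigenvalue above $4/\nu$ to $4/\nu$. Define a form $B$ on $S^\perp$ by

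$$
\langle z,Bz\rangle=\min_{\zeta\in S}\langle z+\zeta,\bar H(z+\zeta)\rangle. \tag{4.7}
$$

Its inverse is the compression of $\bar H^{-1}$ to $S^\perp$. By interlacing and (3.6),

$$
\tfrac1N\operatorname{tr}B(B+\tfrac12I)^{-1}\ge\varphi(\tfrac12)-\tfrac\nu8-\tfrac3N\ge d+\tfrac\nu4 .
$$

Identify $\{x,s\}^\perp$ with $\mathbb R\hat c\oplus S^\perp$, and apply Lemma 4.2 and Lemma 3.2(c) to the restriction of $Q$. The conditional probability that (4.5) fails is at most $N(2\pi+\pi_0)^{1/2}$, with $\pi_0$ negligible.

By Lemmas 3.2(a) and 4.1, $\mathbb E\pi$ is negligible. Jensen's inequality shows that (4.5) holds outside a negligible event. The same is true of its counterpart under (3.2).

The rest of the proof is deterministic. Assume these two inequalities and (3.5), and scale so that $\|c\|=1$. With $w^*=x+s$, the bounds (2.3) follow from (3.5).

*Step 2: the energy identity.* Let $\|w-w^*\|\le\|w^*\|$. Put

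$$
x'=\Pi w,\quad s'=w-x',\quad \Delta x=x'-x,\quad\Delta s=s'-s,\quad e=\tfrac12(w-Tw).
$$

By (2.2), $e=J\Delta x+(I-J)\Delta s$. Hence $\Delta s-e=-H(\Delta x-e)$. Define the nonnegative numbers

$$
\mathcal Q=\langle\Delta x-e,H(\Delta x-e)\rangle,\qquad D_1=-\langle s,x'\rangle,\qquad D_2=-\langle x,s'\rangle .
$$

We have $\mathcal Q=-\langle\Delta x-e,\Delta s-e\rangle$ and $\langle\Delta x,\Delta s\rangle=D_1+D_2$. Therefore

$$
\mathcal Q+D_1+D_2=\langle e,w-w^*\rangle-\|e\|^2\le M, \tag{4.8}
$$

where

$$
M\equiv\|e\|\|w-w^*\|+\|e\|^2/\nu .
$$

Decompose

$$
\Delta x=\xi x+v-\frac{D_1}{\|s\|^2}s,\qquad v\perp x,s,
$$

and write $v=\tau\hat c+z$ with $z\in S^\perp$. By (3.5), both $\|x'\|$ and $\|\Delta x\|$ are at most $C\min(\|x\|,\|s\|)$. Consequently,

$$
|\xi|\lesssim1,\qquad\omega(Q^*x')=\frac{\|x'\|D_1}{\|s\|}\lesssim M,\qquad\frac{D_1^2}{\|s\|^2}\le\frac{D_1\|\Delta x\|}{\|s\|}\lesssim M. \tag{4.9}
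$$

*Step 3: the transverse component.* By (4.7) and (4.8),

$$
\langle z,Bz\rangle\le\langle\Delta x,\bar H\Delta x\rangle\le2\mathcal Q+\tfrac8\nu\|e\|^2\lesssim M .
$$

Thus (4.5) and (4.9) give

$$
\nu\|v\|^2+\tau^2\lesssim M. \tag{4.10}
$$

*Step 4: the radial component.* Write

$$
\Delta x-e=\xi(x-c)+\zeta,\qquad\zeta=v-\frac{D_1}{\|s\|^2}s-e+\xi c .
$$

Expand $\mathcal Q$, discard $\langle\zeta,H\zeta\rangle\ge0$, and use $H(x-c)=c-s$. The result is

$$
\mathcal Q\ge\xi^2\big(1+\langle c,x-s\rangle\big)+2\xi\Big[\langle c,v\rangle+D_1\Big(1-\frac{\langle c,s\rangle}{\|s\|^2}\Big)-\langle c-s,e\rangle\Big].
$$

By (3.5), the coefficient of $\xi^2$ is at least $15/16$. Moreover, $|\langle c,v\rangle|\le|\tau|$, $\|s\|\gtrsim1$ and $\|c-s\|\lesssim\nu^{-1/2}$. Using $|\xi|\lesssim1$ and Young's inequality, we get

$$
\nu\|\xi x\|^2\lesssim\xi^2\lesssim\mathcal Q+\tau^2+D_1+\|e\|^2/\nu\lesssim M. \tag{4.11}
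$$

*Step 5: conclusion.* Inequalities (4.9)–(4.11) give $\nu\|\Delta x\|^2\lesssim M$. By (3.2), also $\nu\|\Delta s\|^2\lesssim M$. Hence

$$
\nu\|w-w^*\|^2\lesssim\|e\|\|w-w^*\|+\|e\|^2/\nu .
$$

This implies $\|w-w^*\|\lesssim\|e\|/\nu$, which is (2.4). Lemma 3.1 completes the proof. ∎

## 5 A Lower Bound

In this section, an algorithm knows $A,b,E,f$ and $\mathcal K$. It may use randomness and unlimited computation, but it learns about $Q$ only by projecting vectors of its choice onto $Q\mathcal K$.

**Theorem 5.1.** *Fix an integer $k\ge0$ and a number $\nu_0>0$. Let $\mathcal K$ be a subspace of dimension $N/2$. Let the data satisfy the assumptions of Theorem 2.1, with $\nu_0\le\nu\le1/8$. If an algorithm makes $k$ projections and returns $\hat w$, then, with probability tending to one as $N\to\infty$,*

$$
\|\hat w-w^*\|\ge\frac1C\sqrt{\frac\nu{k+1}}\,(1-4\nu)^{(k+1)/2}\,\|w^*\|,
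$$

*where $C$ is an absolute constant.*

*Proof.* Scale so that $\|c\|=1$, and condition on the algorithm's random seed. Put

$$
O=2\Pi-I,\qquad R=I-2J,\qquad\lambda=1-4\nu\ge\tfrac12 .
$$

Then

$$
(I-RO)w^*=2c,\qquad\|R\|\le1,\qquad\operatorname{tr}R=0,\qquad\operatorname{tr}R^2=\lambda N .
$$

Count the output as one more query, and put $n=k+1$. We may assume that query $j$ is a unit vector $a_j$ orthogonal to

$$
S_{j-1}=\operatorname{span}\{a_i,y_i:i<j\},\qquad y_i=Oa_i .
$$

Indeed, $S_{j-1}$ is invariant under $O$, and $O$ is known on it. Thus $\hat w\in S_n$.

Given the past, $O$ restricted to $S_{j-1}^\perp$ is a uniformly random reflection of trace zero. Therefore $\langle a_j,y_j\rangle\to0$ in probability, and the part of $y_j$ orthogonal to $a_j$ has uniform direction in $(S_{j-1}+\mathbb Ra_j)^\perp$. Write $o(1)$ for convergence to zero in probability. For every bounded vector $z$ determined before the $j$th answer,

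$$
\langle y_j,z\rangle=o(1),\qquad\langle y_j,Ry_j\rangle=o(1),\qquad\|Ry_j\|^2=\lambda+o(1). \tag{5.1}
$$

Define $p_0=c$ and

$$
p_j=p_{j-1}+\alpha_jRy_j+\beta_jy_j,\qquad\alpha_j=\frac{\langle p_{j-1},a_j\rangle}\lambda,\quad\beta_j=\langle Rp_{j-1},a_j\rangle .
$$

These vectors are bounded, since $n$ is fixed. By (5.1), $\langle p_j,c\rangle=1+o(1)$, and for $i\le j$,

$$
\langle p_j,a_i-Ry_i\rangle=o(1),\qquad\langle p_j,y_i-Ra_i\rangle=o(1).
$$

The vectors $a_i,y_i$ are asymptotically orthonormal, so

$$
P_{S_j}(p_j-ORp_j)=o(1). \tag{5.2}
$$

Let $b_j=\|P_{S_j^\perp}p_j\|$. By (5.2), $p_j$ and $Rp_j$ have projections onto $S_j$ of asymptotically equal norm. Since $\|Rp_j\|\le\|p_j\|$, it follows that $\|P_{S_j^\perp}Rp_j\|^2\le b_j^2+o(1)$. Hence

$$
\lambda^2\alpha_j^2\le b_{j-1}^2,\qquad\beta_j^2\le b_{j-1}^2+o(1).
$$

Using (5.1) again,

$$
\begin{aligned}
b_j^2&=b_{j-1}^2-\lambda^2\alpha_j^2+\lambda\alpha_j^2+o(1)\le b_{j-1}^2/\lambda+o(1),\\
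\|p_j\|^2&=\|p_{j-1}\|^2+\lambda\alpha_j^2+\beta_j^2+o(1)\le\|p_{j-1}\|^2+3b_{j-1}^2+o(1).
\end{aligned}
$$

Therefore $\|p_n\|^2\le4n\lambda^{-n}+o(1)$.

By Theorem 2.1, $\|w^*\|\le C/\sqrt\nu$ with probability tending to one. If $\|\hat w\|>2\|w^*\|$, the conclusion is immediate. Otherwise $\hat w$ is a bounded vector in $S_n$, and (5.2) gives

$$
2+o(1)=\langle p_n,(I-RO)(w^*-\hat w)\rangle\le2\|p_n\|\,\|w^*-\hat w\| .
$$

Combining the last three estimates proves the theorem. ∎

Since $\sqrt{1-4\nu}\ge e^{-4\nu}$, relative accuracy $\varepsilon\le\min(\nu^2,\varepsilon_0)$ requires

$$
k+1>\frac{\log(1/\varepsilon)}{16\nu},
$$

where $\varepsilon_0$ is an absolute constant. This matches Corollary 2.2 for every spectrum covered by Theorem 5.1.

## 6 Examples

For injective $A$, the Lipschitz constant of the succinct dual in [20] is $1/(2\sigma_N^2)$. In contrast, $\nu$ can be bounded using only the singular values near index $\delta$.

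**Proposition 6.1.** *Let $j\ge1$, and let $a,b$ be integers with $m\le a\le\delta-j$ and $\delta+j\le b\le m+r$. Then*

$$
\nu\ge\frac j{4N}\,\frac{\sigma_b}{\sigma_{a+1}} .
$$

*Proof.* Let $t$ be the number of indices with $J_i\ge1/2$. Then

$$
2N\nu\ge\sum_{i\le t}(1-J_i)+\sum_{i>t}J_i .
$$

The two sums differ by $t-\delta$, so the claim holds if $|t-\delta|\ge j/2$.

Otherwise, each of the ranges $a<i\le t$ and $t<i\le b$ contains at least $j/2$ indices. In the first range, $1-J_i\ge\rho/(2\sigma_{a+1}^2)$. In the second, $J_i\ge\sigma_b^2/(2\rho)$. The arithmetic-geometric mean inequality gives $2N\nu\ge(j/2)\,\sigma_b/\sigma_{a+1}$. ∎

In the first three examples, $\mathcal K$ is any self-dual cone, $N$ is large, and the right-hand sides are arbitrary with $c\ne0$.

1. **Power-law spectrum.** Let $m=0$ and $\sigma_i=i^{-\alpha}$ for a fixed $\alpha>0$, so that $\kappa=N^\alpha$. Taking $j=N/(4+4\alpha)$ gives $1/\nu=O(1+\alpha)$. With high probability, $O((1+\alpha)\log(1/\varepsilon))$ projections suffice, independently of $N$.

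2. **Geometric spectrum.** Let $m=0$ and $\sigma_i=\kappa^{-(i-1)/(N-1)}$, where $1\le\log\kappa=o(\sqrt{N/\log N})$. Taking $j=N/(4\log\kappa)$ gives $1/\nu=O(\log\kappa)$. With high probability, $O(\log\kappa\,\log(1/\varepsilon))$ projections suffice. The worst-case estimate is $O(\kappa\log(1/\varepsilon))$.

3. **Singular operator with equalities.** Let $m=N/4$. Let $A$ have rank $N/2$, and let its restriction to $\ker E$ have $N/2$ unit singular values. The Primal Range-Space Condition fails, so the estimate in [20] is $O(1/\varepsilon)$. Here $\rho=1$ and $\nu=1/8$. With high probability, $O(\log(1/\varepsilon))$ projections suffice.

4. **A gap at the critical index.** Let $m=0$, let $\mathcal K$ be a subspace of dimension $N/2$, and let half of the singular values equal a fixed $\kappa\ge6$ and half equal $1$. Then $\nu=\kappa/(1+\kappa)^2$. By Theorem 5.1, order $\kappa\log(1/\varepsilon)$ projections are necessary for small $\varepsilon$ as $N\to\infty$, despite the random orientation.

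## A Standard Tools

**(A.1) Concentration.** Let $g$ be Gaussian of dimension at most $N$. If $\psi$ is $1$-Lipschitz, then

$$
\mathbb P(|\psi(g)-\mathbb E\psi(g)|>t)\le2e^{-Nt^2/2},\qquad\operatorname{Var}\psi(g)\le1/N .
$$

If $\|M\|\le2$ and $0<t\le1$, then

$$
\mathbb P\big(|\langle g,Mg\rangle-\operatorname{tr}M/N|>t\big)\le2e^{-Nt^2/C}.
$$

A Gaussian matrix with at most $N$ rows and columns has norm at most $3$ with probability at least $1-e^{-N/2}$.

**(A.2) Gordon's comparison** [11, 18]. Let $\Gamma\in\mathbb R^{n_1\times n_2}$, $h\in\mathbb R^{n_1}$ and $g\in\mathbb R^{n_2}$ be independent and Gaussian. Let $\Omega$ and $\mathcal U\subset\mathbb R^{n_1}$ be compact, and let $y:\Omega\to\mathbb R^{n_2}$ and $\psi:\Omega\times\mathcal U\to\mathbb R$ be continuous. Then

$$
\mathbb P\Big(\min_\Omega\max_{\mathcal U}\,[\langle u,\Gamma y\rangle+\psi]<0\Big)\le2\,\mathbb P\Big(\min_\Omega\max_{\mathcal U}\,[\|y\|\langle h,u\rangle-\|u\|\langle g,y\rangle+\psi]<0\Big).
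$$

**(A.3) The maximal ergodic inequality** [19]. For a measure-preserving flow $\Theta_t$, an event $\mathcal B$ and $\lambda>0$,

$$
\mathbb P\Big(\sup_{\alpha>0}\frac1\alpha\int_0^\alpha1_{\mathcal B}\circ\Theta_t\,dt>\lambda\Big)\le\frac{\mathbb P(\mathcal B)}\lambda .
$$

**(A.4) Halpern's iteration** [14]. If $T$ is nonexpansive and $Tw^*=w^*$, the iterates in one round of the method satisfy

$$
\|w_j-Tw_j\|\le\frac{2\|w_0-w^*\|}{j+1}.
$$
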